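# ON SIMULTANEOUS AND SEPARATE VARIATION IN PARAMETRIC LINEAR AND QUADRATIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let the right hand side of a programming problem depend linearly on $s$ and the linear part of its objective function on $t$, and let the problem be solvable for $0\le s,t\le1$. Suppose that a suitably chosen optimal solution has at most $K$ critical values whenever one parameter is held fixed. We ask how many critical values can be unavoidable for $s=t$. For linear problems the largest possible number lies between $2^{K-3}$ and $3(2^K-1)$ if $K\ge4$. For every base smaller than 2, exponential growth with that base occurs already in problems with $O(K)$ variables and constraints. For convex quadratic problems there is no bound in terms of $K$, even if $K=5$ and the quadratic form has rank one.

AMS (MOS) Subject Classification: 90C31

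Key Words: Parametric programming, Linear programming, Quadratic programming, Critical values

## SIGNIFICANCE AND EXPLANATION

The capacities and the prices of a model often change together. The usual algorithm of parametric programming handles this in the same way as a change of capacities alone or of prices alone. One might therefore expect that a model which reacts simply to each of the two changes also reacts simply to their combination.

This expectation is false. We give a small linear model in which each separate change involves only quadratically many optimal bases, whatever the level of the other data, while the combined change needs exponentially many. For linear models the possible loss is determined up to a constant factor. A single square in the objective function removes every limit on the loss.

## 1. Introduction

Ritter [10] gave a finite algorithm for linear and convex quadratic problems in which a parameter enters the right hand side, the linear part of the objective function, or both. It produces the optimal solution piece by piece, so the number of critical values is a lower bound for its work. This number can be exponential in the size of the problem; see Murty [9] and Goldfarb [8], Gärtner, Jaggi and Maria [6] for quadratic problems, and Black and Xue [3] for a recent stronger form. In all these examples only one kind of data is varied.

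We ask whether the simultaneous variation is a source of difficulty of its own. Give the right hand side a parameter $s$ and the objective function a parameter $t$. Suppose that there are at most $K$ critical values on every horizontal and every vertical line of the parameter square. How many can there be on the diagonal? Here $K$ refers to the two directions of variation of the given problem, and critical values are counted for the best choice of an optimal solution. We have not found this question in the literature.

Linear problems with parameters in both places were studied by Gal [4]. For the two parameters considered here the regions of optimality are rectangles; see also [7]. If these rectangles formed a full grid, the answer would be $2K$. The result closest to ours is due to Allman, Lo and McCormick [1]. They construct minimum cut problems with two parameters, each of which alone gives linearly many minimum cuts, although exponentially many occur in all. There both parameters enter the objective function, and the diagonal meets only linearly many cuts. Our upper bound uses a halving argument of the kind known from stabbing numbers of subdivisions into rectangles [2], [11]. Those results show that some line parallel to an axis meets logarithmically many rectangles. To answer our question we need the exact base of the logarithm, and we need subdivisions which attain it and come from linear programming problems.

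Section 2 contains the definitions and the properties of the optimal value function. Section 3 gives an explicit linear problem with $2n$ variables which has at most $36n^2$ optimal bases on every horizontal or vertical line, but at least $(3^n-1)/2$ critical values on the diagonal. In Section 4 we prove the bound $3(2^K-1)$ for linear problems and show that it is sharp up to a constant factor. We also show that its base cannot be lowered for problems of size $O(K)$. Section 5 shows that no bound exists for quadratic problems.

## 2. Formulation of the problem and preliminary results

Let $A$ be an $(m,n)$-matrix and $C$ a symmetric positive semidefinite $(n,n)$-matrix with $\operatorname{rank}(C,A')=n$. We study

$$\min\{(c+tq)'x+\tfrac12x'Cx \mid Ax\le b+sp\},\qquad (s,t)\in Q=[0,1]^2. \tag{2.1}$$

Another parameter interval can be mapped affinely onto $[0,1]$. We assume that (2.1) has an optimal solution throughout $Q$. Since primal feasibility involves only $s$ and dual feasibility only $t$, this is the same as solvability for $s=t$.

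Consider a problem with one parameter in $[0,1]$. Its *number of critical values* is the smallest number of points which divide $(0,1)$ into open intervals on each of which some optimal solution is an affine function of the parameter. We write

- $K_b$ for the largest such number when $t$ is fixed and $s$ varies,
- $K_c$ for the largest such number when $s$ is fixed and $t$ varies,
- $N$ for this number when $s=t$.

For the rest of this section let $C=0$, and let $\varphi(s,t)$ be the optimal value. A *basis* is a set of $n$ linearly independent constraints. It is *optimal* if its point is feasible and its multipliers are nonnegative. Each basis is optimal on a product of closed intervals, and there $\varphi$ is bilinear, that is, affine in each variable. Hence $\varphi$ is continuous, bilinear on the cells of a rectangular grid, convex in $s$ and concave in $t$. Any function on $Q$ with these four properties will be called a *saddle function*.

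For a saddle function and $0<a<1$ put

$$F(a,t)=\varphi_s(a+,t)-\varphi_s(a-,t),\qquad G(s,a)=\varphi_t(s,a-)-\varphi_t(s,a+).$$

The functions $F(a,\cdot)$ and $G(\cdot,a)$ are nonnegative, continuous and piecewise linear. They vanish for all but finitely many $a$. At each interior point $(a,\hat a)$ of $Q$,

$$\bigl[\text{jump of the slope of }F(a,\cdot)\text{ at }\hat a\bigr]+\bigl[\text{jump of the slope of }G(\cdot,\hat a)\text{ at }a\bigr]=0. \tag{2.2}$$

Indeed, the first term is the alternating sum of the coefficients of $st$ in the four adjacent quadrants, and the second term is its negative.

A *vertical segment* of $\varphi$ is a set $\{a\}\times U$, where $U$ is a component of $\{t\in[0,1]\mid F(a,t)>0\}$. *Horizontal segments* are defined in the same way from $G$. The *ends* of a segment are the endpoints of its closure.

Let $K(\varphi)$ be the largest number of kinks of $\varphi$ on a horizontal or vertical line. Let $N_0(\varphi)$ be the number of points of $(0,1)$ at which $\varphi(t,t)$ is not differentiable. The derivative of $\varphi(t,t)$ jumps at $z$ by $F(z,z)-G(z,z)$.

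**Lemma 1**

Let $C=0$.

i) On every horizontal or vertical line the number of critical values equals the number of kinks of $\varphi$. Thus $\max\{K_b,K_c\}=K(\varphi)$.

ii) If $\varphi$ is bilinear on an open rectangle, there is an optimal solution on this rectangle which is an affine function of $s$ alone.

iii) $N\ge N_0(\varphi)$.

Proof:

Along an affine optimal solution the optimal value is a polynomial. This gives iii) and one inequality in i).

If $\varphi(\cdot,t)$ is affine on an interval, interpolation between optimal solutions at its endpoints gives an affine optimal solution. If $\varphi(s,\cdot)$ is affine on an interval and $x$ is optimal at an interior point, then $(c+tq)'x-\varphi(s,t)$ is affine, nonnegative and zero at that point. Hence $x$ is optimal on the whole interval. This completes i).

For ii), the second argument gives one optimal solution for the whole left side of the rectangle and one for the whole right side. Interpolate between them.

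**Lemma 2**

Let $Z$ be the union of the closures of the segments of a saddle function $\varphi$.

i) Every end of a segment which is an interior point of $Q$ belongs to a segment of the other kind.

ii) The components of $(0,1)^2\setminus Z$ are open rectangles on which $\varphi$ is bilinear. Each side of such a rectangle, taken without its corners, lies in a segment or on the boundary of $Q$.

Proof:

i) At an interior end $(a,\hat a)$ of a vertical segment the nonnegative function $F(a,\cdot)$ vanishes, and it is positive on at least one side. Its slope therefore jumps upward. By (2.2) the slope of $G(\cdot,\hat a)$ jumps downward at $a$. Since $G\ge0$, this requires $G(a,\hat a)>0$. Horizontal segments are treated alike.

ii) Let $R$ be a maximal open rectangle in $(0,1)^2\setminus Z$, with sides parallel to the axes, containing a given point. Suppose that its upper side $\Sigma$, taken without corners, is not on the boundary of $Q$. By maximality $\Sigma$ meets $Z$.

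By i) every point of $\Sigma\cap Z$ belongs to a segment. This segment is horizontal, because a vertical one would enter $R$. Hence $\Sigma\cap Z$ is open and closed in $\Sigma$, and $\Sigma$ lies in a horizontal segment. The same reasoning applies to the other sides. Thus $R$ is a component, and $\varphi$ has no kinks in $R$.

These rectangles will be called the *regions* of $\varphi$.

## 3. A linear problem which is simple for each separate variation

Put $w_k=2\cdot3^{-k}$. For $-1\le s,t\le1$ consider

$$\min\sum_{k=1}^n(w_kz_k-tv_k) \tag{3.1}$$

subject to

$$-w_k\le v_k\le w_k,\qquad -z_k\le s-\sum_{j<k}v_j+\sum_{j>k}v_j\le z_k,\qquad k=1,\dots,n.$$

Write $v_k=w_kx_k$. The multipliers of the two constraints containing $z_k$ have the sum $w_k$. Denote the multiplier of the right one minus that of the left one by $w_ky_k$. Define

$$\begin{aligned}
s_1&=s, & s_{k+1}&=3s_k-2x_k, & X_{n+1}&=0, & X_k&=x_k+\tfrac13X_{k+1},\\
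t_1&=t, & t_{k+1}&=3t_k-2y_k, & Y_{n+1}&=0, & Y_k&=y_k+\tfrac13Y_{k+1},
\end{aligned}$$

and

$$e_k=s_k+\tfrac29X_{k+1}=3^{k-1}\Bigl(s-\sum_{j<k}v_j+\sum_{j>k}v_j\Bigr),$$

$$f_k=t_k+\tfrac29Y_{k+1}=3^{k-1}\Bigl(t-\sum_{j<k}w_jy_j+\sum_{j>k}w_jy_j\Bigr).$$

The Kuhn-Tucker conditions state that $z_k=3^{1-k}|e_k|$ and

$$|x_k|\le1,\quad |y_k|\le1,\quad y_ke_k=|e_k|,\quad x_kf_k=|f_k|,\qquad k=1,\dots,n. \tag{3.2}$$

They imply $|X_k|,|Y_k|<\frac32$, and therefore

$$|e_k-s_k|<\tfrac13,\qquad |f_k-t_k|<\tfrac13. \tag{3.3}$$

Thus the sign of $s_k$ steers the recursion for $t_k$, and the sign of $t_k$ steers the recursion for $s_k$.

**Lemma 3**

For each fixed $t$, at most $36n^2$ bases of (3.1) are optimal for some $s$. The same holds with $s$ and $t$ interchanged.

Proof:

A basis is determined by two words $\xi,\eta\in\{+,-,0\}^n$. The letter $\xi_k$ records whether the basis contains the upper bound on $v_k$, the lower bound, or neither. The letter $\eta_k$ records whether it contains only the right constraint for $z_k$, only the left one, or both. For an optimal basis,

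$$\begin{aligned}
\xi_k=\pm&\ \Rightarrow\ x_k=\pm1,\ \pm f_k\ge0, &\qquad \xi_k=0&\ \Rightarrow\ f_k=0,\\
\eta_k=\pm&\ \Rightarrow\ y_k=\pm1,\ \pm e_k\ge0, &\qquad \eta_k=0&\ \Rightarrow\ e_k=0.
\end{aligned}$$

By (3.3), $\pm s_k\ge\frac13$ forces $\eta_k=\pm$, and $\pm t_k\ge\frac13$ forces $\xi_k=\pm$. These relations are symmetric in $(s,x,\xi)$ and $(t,y,\eta)$, so it suffices to consider fixed $t$.

Call an index $j$ *inner* if $|s_{j+1}|<1$ and $|t_{j+1}|<1$. Let $j$ be inner. If $\xi_j=\pm$, then $\pm s_j>\frac13$, and so $\eta_j=\pm$. The converse follows in the same way. Hence $\xi_j=\eta_j$, and there are two cases.

Case 1: $\xi_j=\eta_j=\pm$. Then

$$\pm t_j>\tfrac13,\quad \pm Y_j>\tfrac12,\quad t_{j+1}=3t_j\mp2,\quad Y_{j+1}=3(Y_j\mp1).$$

Case 2: $\xi_j=\eta_j=0$. Then $f_j=0$ gives

$$Y_{j+1}=-\tfrac92t_j,\quad t_{j+1}=-2Y_j,\quad |t_j|<\tfrac13,\quad |Y_j|<\tfrac12.$$

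Consequently, either one of the numbers $t_j$, $Y_j$ determines the letters at $j$ and one of the numbers $t_{j+1}$, $Y_{j+1}$.

Let $k$ be the first index which is not inner, or $k=n$ if there is none. Since $t_1=t$ is given, $k$ determines all letters before position $k$. At position $k$ there are at most 9 possibilities.

For the later positions, suppose that $k<n$ and $s_{k+1}\ge1$. Then $s_j\ge1$ and $\eta_j=+$ for all $j>k$. If $\xi_j\ne+$ for some $j>k$, then $t_j<\frac13$ and $t_{j+1}=3t_j-2<-1$. All later letters of $\xi$ are then $-$. This leaves at most $2(n-k)+1$ possibilities for the positions after $k$. The cases $s_{k+1}\le-1$, $t_{k+1}\ge1$ and $t_{k+1}\le-1$ are symmetric to this one.

The number of bases is therefore at most

$$\sum_{k=1}^n9\cdot4\,\bigl(2(n-k)+1\bigr)=36n^2.$$

**Lemma 4**

Let $\delta\in\{+,-,0\}^n$ contain an even number of zeros. There is a nonempty open interval in $(-1,1)$ on which, for $s=t$, problem (3.1) has a unique optimal solution, with $x_k=\pm1$ where $\delta_k=\pm$ and $|x_k|<1$ where $\delta_k=0$.

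Proof:

Start with $s_{n+1}=\theta$ and $X_{n+1}=0$. Solve the equations $x_k=\pm1$ for $\delta_k=\pm$, and $e_k=0$ for $\delta_k=0$, from $k=n$ downward. This gives

$$\begin{aligned}
\delta_k=\pm:&\quad s_k=\tfrac13(s_{k+1}\pm2),\quad X_k=\pm1+\tfrac13X_{k+1};\\
\delta_k=0:&\quad s_k=-\tfrac29X_{k+1},\quad X_k=-\tfrac12s_{k+1},\quad x_k=\tfrac12(3s_k-s_{k+1}).
\end{aligned} \tag{3.4}$$

For each $k$ exactly one of $s_k$, $X_k$ is a nonconstant affine function of $\theta$, and the two change roles at every zero of $\delta$. Hence $s_1$ is nonconstant.

If $|\theta|<1$, induction gives $|s_k|<1$ and $|X_k|<\frac32$. It also gives $|x_k|<1$ for $\delta_k=0$ and $\pm e_k>0$ for $\delta_k=\pm$. So $x$ and $y=x$ satisfy (3.2) for $s=t=s_1$, and $s_1$ runs through an open interval.

Any other optimal solution satisfies (3.2) with the same $y$. It therefore satisfies the equations which led to (3.4), for some real $\theta$. Since $s_1$ determines $\theta$, the solution is unique.

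**Theorem 1**

Problem (3.1) has $2n$ variables and $4n$ constraints, and the entries of $A$, $p$ and $q$ are $0$ or $\pm1$. On every horizontal or vertical line it has at most $36n^2$ optimal bases. In particular $K_b,K_c<36n^2$. For $s=t$ it has

$$N\ge\tfrac12(3^n-1).$$

Proof:

Each basis gives an affine optimal solution on the interval where it is optimal. Hence the first assertions follow from Lemma 3.

On an open interval where a feasible $x$ is affine, a coordinate which equals $\pm1$ at one point is constant. Such an interval for an optimal solution can therefore meet the interval of only one word in Lemma 4. There are $(3^n+1)/2$ such words.

The sets of primary active constraints in the algorithm of [10] are optimal bases. In a separate variation of (3.1) that algorithm thus meets at most $36n^2$ different sets, including the intermediate sets at degenerate critical values.

## 4. The largest number of critical values for linear problems

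We begin with the count which gives the upper bound.

**Lemma 5**

Let a saddle function have at most $K_b$ kinks on each horizontal line and at most $K_c$ on each vertical line. Put $D=K_b+K_c$. Then the diagonal meets at most $2^{\lfloor D/2\rfloor+1}+2^{\lceil D/2\rceil}-2$ regions.

Proof:

In each region which meets the diagonal choose a point $(z,z)$ such that $z$ is not a coordinate of an end of a segment. Let $Y$ be the set of these numbers $z$.

For $0\le l<z<r\le1$ let $\gamma(z;l,r)$ be the number of vertical segments meeting $(l,z)\times\{z\}$ plus the number of horizontal segments meeting $\{z\}\times(z,r)$. We prove by induction on $j\ge-1$ that, for all $l<r$,

$$\#\{z\in Y\cap(l,r)\mid\gamma(z;l,r)\le j\}\le2^{j+1}-1. \tag{4.1}$$

This is trivial for $j=-1$. For the induction step it suffices to find $z_1\le z_2$ such that $[z_1,z_2]$ contains at most one element of $Y\cap(l,r)$ and, for $z\in Y\cap(l,r)$,

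$$\gamma(z;l,z_1)<\gamma(z;l,r)\ \text{ if }z<z_1,\qquad \gamma(z;z_2,r)<\gamma(z;l,r)\ \text{ if }z>z_2. \tag{4.2}$$

The left side of (4.1) is then at most $2(2^j-1)+1$.

Let $R=(s_0,s_1)\times(t_0,t_1)$ be the region containing $(l+\epsilon,r-\epsilon)$ for all small $\epsilon>0$. Then $s_0\le l<s_1$ and $t_0<r\le t_1$.

Case 1: $t_0\le s_1$. Take $z_1=t_0$ and $z_2=s_1$. An element of $Y\cap(l,r)$ in $[z_1,z_2]$ gives a point of $R$, so there is at most one. For $l<z<z_1$ the point $(z,t_0)$ is on the lower side of $R$. By Lemma 2 it lies in a horizontal segment, which is counted in $\gamma(z;l,r)$ but not in $\gamma(z;l,z_1)$. For $z_2<z<r$ use the right side of $R$.

Case 2: $s_1<t_0$. The corner $(s_1,t_0)$ is an interior point of $Q$ in $Z$, so it belongs to a segment. Follow this segment to the right or downward to its end. Continue in the same manner along the segment containing that end, and so on. By Lemma 2 i) this staircase reaches the diagonal, at a point $(z_0,z_0)$ with $s_1\le z_0\le t_0$.

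Take $z_1=z_2=z_0$, which is not in $Y$. For $z\in Y\cap(l,z_0)$ the vertical line through $z$ crosses the lower side of $R$ or a horizontal part of the staircase, at a height in $[z_0,r)$. This gives the first inequality in (4.2). The second is obtained in the same way from the right side of $R$ and the vertical parts.

This proves (4.1). Put $\gamma_1(z)=\gamma(z;0,1)$, and let $\gamma_2(z)$ be the corresponding count below the diagonal. Since Lemma 2 is symmetric in $s$ and $t$, the bound (4.1) holds for $\gamma_2$ as well.

Now $\gamma_1(z)+\gamma_2(z)\le D$. Hence each $z\in Y$ satisfies $\gamma_1(z)\le\lfloor D/2\rfloor$ or $\gamma_2(z)\le\lceil D/2\rceil-1$. Adding the two bounds gives the assertion.

The next three lemmas provide linear problems for which this count is of the right order.

**Lemma 6**

Every saddle function $\varphi$ is the optimal value function of a linear problem (2.1) with two variables.

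Proof:

Let $0=\theta_0<\dots<\theta_\mu=1$ be the ordinates of a grid for $\varphi$, and consider

$$\min\{\alpha+t\beta\mid\alpha+\theta_j\beta\ge\varphi(s,\theta_j),\ j=0,\dots,\mu\}.$$

Each $\varphi(\cdot,\theta_j)$ is a maximum of finitely many affine functions, so this problem has the form (2.1). Since $\varphi(s,\cdot)$ is affine between the $\theta_j$, every feasible point satisfies $\alpha+t\beta\ge\varphi(s,t)$. A supporting line of the concave function $\varphi(s,\cdot)$ at $t$ gives equality.

**Lemma 7**

Let $\mathcal T$ be a finite family of horizontal and vertical line segments in $Q$, none lying on the boundary of $Q$, such that no two of the same kind meet. Assume the following.

i) One member $T_0$ is closed and joins two opposite sides of $Q$. The other members contain neither of their ends.

ii) Every end which is an interior point of $Q$ belongs to a member of the other kind.

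iii) Every member is joined to $T_0$ by a chain of members in which consecutive ones cross.

Then $\mathcal T$ is the family of segments of a saddle function.

Proof:

A *weighting* assigns to each member $T$ a continuous piecewise linear function on its closure which vanishes at the ends not in $T$. Extended by zero, these functions define $F$ on the vertical lines and $G$ on the horizontal lines. The left side of (2.2) is the *defect* of the weighting at $(a,\hat a)$.

We call a weighting *proper* if its defect vanishes at all interior points and each of its functions is either zero or positive throughout its member. Its *support* consists of the members with positive functions. By the proof of Lemma 2 i), if $T$ is in the support, so is every member containing an interior end of $T$.

*Weightings with a single defect.* Let $P\in T$ be an interior point of $Q$. Let $e_{T,P}$ be the function on $T$ which vanishes at the ends $P_1,P_2$ and has a single kink at $P$, where its slope jumps by $-1$. After extension by zero, its slope jumps at those ends which are interior to $Q$ are given by positive numbers $\lambda_1,\lambda_2$ with $\lambda_1+\lambda_2=1$.

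Consider the equations

$$E_{T,P}=e_{T,P}+\sum_i\lambda_iE_{T_i,P_i}, \tag{4.3}$$

where the sum runs over the ends $P_i$ interior to $Q$, and $T_i$ is the member containing $P_i$. Starting from one pair $(T,P)$, only finitely many pairs occur. The matrix of the coefficients $\lambda_i$ is nonnegative and has row sums at most 1. Passing always to the upper or right end increases $s+t$, and so leads to a pair whose row sum is smaller than 1. Hence the spectral radius of this matrix is smaller than 1.

It follows that (4.3) has a unique solution. The weighting $E_{T,P}$ is a nonnegative combination of functions $e$ on members which are reached from $T$ through ends, and it is positive on $T$. The defect of $E_{T,P}$ plus the indicator function of $P$ satisfies the homogeneous form of (4.3). So this defect is $-1$ at $P$ and zero elsewhere.

*Enlarging the support.* The constant 1 on $T_0$ is a proper weighting. Let $W$ be a proper weighting whose support contains $T_0$ but is not all of $\mathcal T$. By iii) some $T$ in the support crosses some $\hat T$ outside it, at a point $P$. The weighting

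$$W+\epsilon\,(E_{\hat T,P}-E_{T,P})$$

has zero defect. The term $E_{T,P}$ vanishes outside the support of $W$, and on the support it is at most a constant times $W$. For small $\epsilon>0$ the new weighting is therefore proper and has a larger support. Repeating this step gives a proper weighting with support $\mathcal T$.

*The function.* Let $F$ and $G$ belong to this weighting. Let $\ell_{\hat a}$ be the affine function which agrees with $G(\cdot,\hat a)$ near $s=0$. Put

$$\varphi(s,t)=\sum_aF(a,t)(s-a)_+-\sum_{\hat a}\ell_{\hat a}(s)(t-\hat a)_+ .$$

The slope in $s$ jumps by $F(a,t)$ at $a$. By (2.2) the slope in $t$ jumps by $-G(s,\hat a)$ at $\hat a$. Thus $\varphi$ is a saddle function with the required segments.

**Lemma 8**

For each $k\ge2$ there is an integer $M\ge2^{k-2}$ with the following properties.

i) There is a saddle function $\varphi$ with $K(\varphi)\le k+2$ and $N_0(\varphi)\ge2M+1$.

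ii) There is a saddle function $\Phi$ with $K(\Phi)\le k+10$ and $N_0(\Phi)\ge M$, together with numbers $a_{i1}<a_{i2}<a_{i3}<a_{i4}$, $i=1,\dots,M$, such that the intervals $I_i=[a_{i1},a_{i4}]\subset(0,1)$ are disjoint. The functions $F(a_{ij},\cdot)$ and $G(\cdot,a_{ij})$ of $\Phi$ are positive on $I_i$. No segment of $\Phi$ has its constant coordinate strictly between $a_{ij}$ and $a_{i,j+1}$.

Proof:

*A tree.* For a binary word $u$ let $|u|$ be its length and $\rho(u)$ the length of its final run of equal letters. Consider the binary tree of all words each of whose prefixes $u$, including the word itself, satisfies

$$|u|+\rho(u)\le k. \tag{4.4}$$

Its words have length at most $k-1$. A random word of length $j\le k-2$ violates (4.4) at its prefix of length $i$ with probability at most $2^{i-k}$. It therefore belongs to the tree with probability at least $\frac12$. So the number $M$ of nodes is at least $1+\sum_{j=1}^{k-2}2^{j-1}=2^{k-2}$.

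Number the nodes $1,\dots,M$ in symmetric order, so that the subtree of $u0$ precedes $u$ and the subtree of $u1$ follows $u$. The subtree of node $i$ consists of the integers strictly between two integers $l_i$ and $r_i$. Each of these is an ancestor of $i$, or $0$, or $M+1$. Hence

$$l_{r_i}\le l_i\ \text{ if }r_i\le M,\qquad r_{l_i}\ge r_i\ \text{ if }l_i\ge1. \tag{4.5}$$

*The segments.* We work in the square $[0,M+1]^2$ and rescale at the end. All segments are cut down to the interior of the square. With $l_0=0$ and $r_{M+1}=M+1$ put

$$V_i=\{i\}\times(l_i-\tfrac12,\,r_i+\tfrac12),\qquad i=1,\dots,M,$$

$$H_i=(l_i,\,r_{i+1})\times\{i+\tfrac12\},\qquad i=0,\dots,M.$$

Let $T_0$ be the segment $V_i$ of the root, with its two ends added.

By (4.5), the interior ends are placed as follows:

- the upper end of $V_i$ lies in $H_{r_i}$, and its lower end lies in $H_{l_i-1}$;
- the left end of $H_i$ lies in $V_{l_i}$, and its right end lies in $V_{r_{i+1}}$.

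Furthermore $V_i$ crosses $H_{i-1}$ and $H_i$. Thus Lemma 7 gives a saddle function $\varphi$ with these segments. At each of the $2M+1$ points $z=\frac12,1,\dots,M+\frac12$ exactly one of $F(z,z)$, $G(z,z)$ is positive. Hence $N_0(\varphi)\ge2M+1$.

*Horizontal lines.* Let $z$ be an integer nearest to the height of the line. If the line meets $V_i$, then $l_i\le z\le r_i$.

Suppose that $z$ is a node, with word $u$ of length $d$. There are $d+1$ nodes with $l_i<z<r_i$. The nodes with $r_i=z$ have the words $u0,u01,u011,\dots$. If there are $\lambda\ge1$ of them, (4.4) for the last one gives $(d+\lambda)+(\lambda-1)\le k$. So there are at most $(k-d+1)/2$. The same bound holds for the nodes with $l_i=z$, and the total is at most $k+2$.

For $z=0$ or $z=M+1$ the nodes in question lie on one path from the root, so there are at most $k$.

*Vertical lines.* Let the abscissa lie in $[z,z+1]$, where $z\in\{0,\dots,M\}$. If the line meets $H_i$, then $l_i\le z$ and $r_{i+1}\ge z+1$. Associate with $H_i$ the node $i$ if $i>z$, and the node $i+1$ if $i<z$. These nodes are distinct, and the interval $(l,r)$ of each contains $z+\frac12$. They therefore lie on one path from the root. Including $H_z$, the line meets at most $k+1$ segments. This proves i).

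*Additional segments.* For ii) put $a_{ij}=i+j/10$ and add

$$\{a_{ij}\}\times(i-\tfrac12,\,i+\tfrac32),\qquad (i-1,\,i+1)\times\{a_{ij}\},\qquad i=1,\dots,M,\quad j=1,\dots,4.$$

The first of these crosses $H_i$ and has its interior ends in $H_{i-1}$ and $H_{i+1}$. The second crosses $V_i$ and has its interior ends in $V_{i-1}$ and $V_{i+1}$. Lemma 7 applies again and gives $\Phi$. On any horizontal or vertical line the new segments add at most 8 kinks. The remaining assertions are immediate from the construction.

The problems obtained from Lemmas 6 and 8 have exponentially many constraints. To obtain small problems, we let a single copy of a given problem serve all $M$ squares $I_i\times I_i$.

**Lemma 9**

Let $k$ and $M$ be as in Lemma 8, and let $\psi$ be the optimal value function of a linear problem (2.1). There is a linear problem (2.1) whose optimal value function $\varphi$ satisfies

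$$K(\varphi)\le K(\psi)+k+10,\qquad N_0(\varphi)\ge M\,N_0(\psi).$$

It has four more variables than the given problem, and the number of additional constraints is bounded in terms of $k$ alone.

Proof:

For $\sigma,\tau\in E^2$ with nonnegative components put

$$|\sigma|=\sigma_0+\sigma_1,\qquad b(\sigma)=\sigma_0b+\sigma_1(b+p),\qquad c(\tau)=\tau_0c+\tau_1(c+q).$$

Then

$$\hat\psi(\sigma,\tau):=\min\{c(\tau)'y\mid Ay\le b(\sigma)\}=|\sigma|\,|\tau|\,\psi\bigl(\sigma_1/|\sigma|,\ \tau_1/|\tau|\bigr),$$

with the value 0 if $\sigma=0$ or $\tau=0$. Since $\psi$ is Lipschitz continuous, there is a constant $\Lambda$ with

$$|\hat\psi(\sigma,\tau)-\hat\psi(\tilde\sigma,\tau)|\le\Lambda\,|\tau|\,\|\sigma-\tilde\sigma\|_\infty. \tag{4.6}$$

Take $\Phi$, $a_{ij}$ and $I_i$ from Lemma 8 ii). Let $\kappa>0$ be a lower bound for all $F(a_{ij},\cdot)$ and $G(\cdot,a_{ij})$ on $I_i$. Let $g_i:[0,1]\to E^2$ vanish outside $I_i$, take the values $(0,0),(1,0),(0,1),(0,0)$ at $a_{i1},\dots,a_{i4}$, and be affine in between. For small $\epsilon>0$ define

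$$\varphi(s,t)=\Phi(s,t)+\epsilon\sum_{i=1}^M\hat\psi\bigl(g_i(s),g_i(t)\bigr).$$

*The counts.* The $i$-th term of the sum vanishes outside $I_i\times I_i$, and a horizontal or vertical line meets at most one of these squares. On such a line the term has kinks only at the $a_{ij}$, where $\Phi$ has kinks already, and at no more than $K(\psi)$ points between $a_{i2}$ and $a_{i3}$. This gives the bound for $K(\varphi)$.

On $[a_{i2},a_{i3}]^2$ the function $\Phi$ is bilinear, and the $i$-th term is $\psi$ up to the same affine change of both variables. This gives the bound for $N_0(\varphi)$.

*The problem.* Let the numbers $\theta_j$ consist of 0, 1 and the ordinates of the horizontal segments of $\Phi$. With

$$W(\theta)=\sum_{i=1}^M\Bigl(c\bigl(g_i(\theta)\bigr)'y+\Lambda\,|g_i(\theta)|\,\|\sigma-g_i(s)\|_\infty\Bigr)$$

we minimize $\alpha+t\beta$ over $(\alpha,\beta,\sigma,y)$ subject to

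$$\sigma\ge0,\qquad Ay\le b(\sigma),\qquad \alpha+\theta_j\beta\ge\Phi(s,\theta_j)+\epsilon W(\theta_j)\ \text{ for all }j. \tag{4.7}$$

At most one index $i$ contributes to $W(\theta_j)$, and then $\theta_j\in I_i$. Write the norm as a maximum of four expressions. The last condition in (4.7) becomes four inequalities which are linear in the variables, and in which $s$ occurs through the functions

$$\Phi(s,\theta_j)\pm\epsilon\Lambda\,|g_i(\theta_j)|\,\bigl(g_i(s)\bigr)_\nu,\qquad \nu=0,1.$$

The kinks of $g_i$ lie at the $a_{ij}$, where the slope of $\Phi(\cdot,\theta_j)$ increases by at least $\kappa$. For small $\epsilon$ these functions are therefore convex, with at most $k+11$ affine pieces. So (4.7) has the form $(2.1)$ and the asserted size. Its constraint matrix has full column rank.

*The optimal value is at least $\varphi$.* Both $\Phi(s,\cdot)$ and $W$ are affine between consecutive $\theta_j$. Hence (4.7) implies $\alpha+t\beta\ge\Phi(s,t)+\epsilon W(t)$. Since $c(g_i(t))'y\ge\hat\psi(\sigma,g_i(t))$, it follows from (4.6) that $\alpha+t\beta\ge\varphi(s,t)$.

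*The value $\varphi$ is attained.* There are two cases.

Case 1: $s,t\in I_i$ for some $i$. Put $\sigma=g_i(s)$, and let $y$ be a basic optimal solution for $\hat\psi(\sigma,g_i(t))$. Then $\Phi(s,t)+\epsilon W(t)=\varphi(s,t)$. All such $y$ lie in a fixed bounded set, so $W$ has a Lipschitz constant $\Lambda_1$ independent of $s$ and $t$.

Let $J$ be one of the three intervals $[a_{ij},a_{i,j+1}]$ which contains $t$. Both $\Phi(s,\cdot)$ and $W$ are affine on $J$. Choose $\alpha,\beta$ such that $\alpha+\theta\beta=\Phi(s,\theta)+\epsilon W(\theta)$ on $J$. The slope of the concave function $\Phi(s,\cdot)$ decreases by at least $\kappa$ at each endpoint of $J$. Therefore

$$\Phi(s,\theta)+\epsilon W(\theta)-(\alpha+\theta\beta)\le(2\epsilon\Lambda_1-\kappa)\operatorname{dist}(\theta,J)\le0$$

for all $\theta$, provided that $2\epsilon\Lambda_1\le\kappa$. Thus (4.7) holds.

Case 2: No $I_i$ contains both $s$ and $t$. Put $\sigma=0$ and $y=0$. Then $W(t)=0$ and $\varphi(s,t)=\Phi(s,t)$. The function $W$ vanishes identically unless $s$ lies in some $I_i$. In that event it has kinks only at $a_{i1},\dots,a_{i4}$, and their sizes are bounded independently of $s$. Hence $\Phi(s,\cdot)+\epsilon W$ is concave for small $\epsilon$. A supporting line at $t$ gives the required $\alpha$ and $\beta$.

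**Theorem 2**

i) Every linear problem (2.1) satisfies

$$N\le2^{\lfloor D/2\rfloor+1}+2^{\lceil D/2\rceil}-3,\qquad D=K_b+K_c.$$

In particular, $K_b,K_c\le K$ implies $N\le3(2^K-1)$.

ii) For every $K\ge4$ there is a linear problem with two variables for which $K_b,K_c\le K$ and $N>2^{K-3}$.

iii) For every $\omega\in(1,2)$ there is a constant $\Gamma$ with the following property. For all sufficiently large $K$ there is a linear problem with at most $K$ variables and $\Gamma K$ constraints for which $K_b,K_c\le K$ and $N\ge\omega^K$.

Proof:

i) Apart from finitely many points, the diagonal is covered by the regions, and each region meets it in at most one interval. By Lemmas 1 ii) and 2 ii) there is an affine optimal solution on each of these intervals. Now apply Lemmas 1 i) and 5.

ii) Apply Lemma 6 to the function of Lemma 8 i) with $k=K-2$, and use Lemma 1.

iii) Fix $k$ with $2^{(k-2)/(k+10)}>\omega$, and put $L=\lfloor K/(k+10)\rfloor$. Start with the problem which Lemma 6 gives for $\Phi$, and apply Lemma 9 to it $L-1$ times. The result has $4L-2\le K$ variables, and its number of constraints is at most $L$ times a constant depending on $k$. By Lemma 1,

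$$K_b,K_c\le L(k+10)\le K,\qquad N\ge M^L\ge2^{(k-2)L}.$$

The last number is at least $\omega^K$ for large $K$.

We have not determined the best constant between $\frac18$ and 3.

## 5. The quadratic case

Lemma 5 depends on the fact that all boundaries between regions are parallel to the axes. A quadratic term allows boundaries which run along the diagonal. An arbitrary linear problem with a parametric objective function and a bounded feasible set can then be confined to a narrow strip.

**Lemma 10**

Let $P=\{y\in E^n\mid By\le g\}$ be nonempty and bounded, with $m$ constraints. Suppose that

$$\max\{(c+tq)'y\mid y\in P\},\qquad 0\le t\le1, \tag{5.1}$$

has $\nu$ critical values. Then there is a problem (2.1) with $n+2$ variables, $m+3$ constraints and $\operatorname{rank}C=1$ for which

$$K_b\le4,\qquad K_c\le5,\qquad N=\nu.$$

Proof:

Choose $\delta>0$ such that any two kinks of the optimal value of (5.1) differ by more than $4\delta$. Let $h(t)$ be this optimal value plus a constant $\kappa$ which makes it positive. After multiplying $c$, $q$ and $\kappa$ by a small positive number, we may assume that $0<h<\delta$ and that all slopes of $h$ lie in $(-1,1)$.

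In the variables $(z,\lambda,y)$ consider

$$\min\Bigl\{\tfrac12z^2-tz-\delta\bigl(\kappa\lambda+(c+tq)'y\bigr)\ \Big|\ |z-s|\le\delta(1-\lambda),\ \lambda\ge0,\ By\le\lambda g\Bigr\}. \tag{5.2}$$

Since $P$ is bounded, the last two conditions mean that $\lambda\ge0$ and $y\in\lambda P$.

For given $z$ with $|z-s|\le\delta$, the optimal choice is $\lambda=1-|z-s|/\delta$, and $y$ is $\lambda$ times an optimal solution of (5.1). The objective function then equals

$$\tfrac12z^2-tz+h(t)\,|z-s|-\delta h(t).$$

Its unique minimizer in $|z-s|\le\delta$ is

$$z=s+\operatorname{sign}(t-s)\,\min\bigl\{\delta,\ \max\{0,\ |t-s|-h(t)\}\bigr\}. \tag{5.3}$$

For $s=t$ we obtain $z=t$ and $\lambda=1$, and $y$ is an arbitrary optimal solution of (5.1). Hence $N=\nu$.

For fixed $t$, one optimal solution of (5.1) can be used throughout. Then $z$, $\lambda$ and $y$ are affine in $s$ except at the four points where

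$$t-s=\pm h(t)\qquad\text{or}\qquad t-s=\pm\bigl(h(t)+\delta\bigr). \tag{5.4}$$

Thus $K_b\le4$.

For fixed $s$, each of the four equations (5.4) has at most one solution $t$, because the slopes of $h$ lie in $(-1,1)$. Where $|t-s|\ge h(t)+\delta$, we have $z=s\pm\delta$, $\lambda=0$ and $y=0$. Elsewhere $|t-s|<2\delta$, and this interval contains at most one kink of $h$.

These at most five points divide $(0,1)$ into intervals on which $z$ and $\lambda$ are affine. On each of them either $\lambda=0$, or a single optimal solution of (5.1) can be used. Hence $K_c\le5$.

**Theorem 3**

For every $n\ge2$ there is a convex quadratic problem (2.1) with $n+2$ variables, $2n+3$ constraints and $\operatorname{rank}C=1$ for which

$$K_b\le4,\qquad K_c\le5,\qquad N\ge2^{n-1}.$$

Proof:

There is a polytope in $E^n$ with $2n$ facets which has a linear image in the plane with $2^n$ vertices (Goldfarb [8]; see also [5]). Choose coordinates in the plane such that no edge of this polygon is vertical. After a reflection, if necessary, its upper boundary has at least $2^{n-1}$ edges.

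Let $c'y$ be the vertical coordinate and $q'y$ the horizontal one. Each upper edge gives a kink of the optimal value of $\max(c+tq)'y$. An affine change of the parameter places all these kinks in $(0,1)$. The assertion now follows from Lemma 10.

Theorem 3 concerns the optimal solution only. Problem (5.2) is degenerate for $\lambda=0$, and no bound on the number of changes of its multipliers is claimed. For comparison, a linear problem with $K_b\le4$ and $K_c\le5$ has $N\le61$ by Theorem 2 i), whatever its size.
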